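\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathfrak{M}}

\begin{document}

\title{Optimal state tomography for every set of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The number of copies needed to learn a quantum state depends on which measurements are available, and it has so far been worked out one measurement family at a time. We determine it for \emph{every} set of single-copy measurements. A convex program assigns a number $\kappa$ to the set. A non-adaptive, weighted form of projected least squares learns any state to expected trace distance $\epsilon$ from about $\kappa/\epsilon^2$ copies. As $\epsilon\to0$, no adaptive strategy and no other estimator saves more than a factor of three. We also prove lower bounds at finite sample sizes. For sets that are closed under Pauli gates and contain the Pauli observables, these match the upper bound at all sample sizes, up to a universal constant. Further results are a single-site formula for the exponential cost of arbitrary local measurements, and confidence regions of optimal radius for every POVM at high precision. The proofs combine a minimax identity with a noncommutative Khintchine inequality.
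\end{abstract}

\maketitle

\section{Introduction}

Quantum state tomography asks for a density matrix that is close to an unknown $d$-level state, given measurements on many copies. Its cost in trace distance is known for a short list of measurement families. Unrestricted single-copy measurements need order $d^3/\epsilon^2$ copies \cite{KRT,Haah}, even when they are chosen adaptively \cite{CHLLS,NZ}. Certain shallow Clifford circuits do equally well \cite{Zhao}. Pauli observables need about $d^4/\epsilon^2$ copies \cite{FGLE,LN}. Single-qubit measurements on $k$ qubits need between $10^k/(\sqrt k\,\epsilon^2)$ and $10^k/\epsilon^2$, up to constants \cite{Yu,ADLY}. Each lower bound rests on a hard instance built for the family in question. A real device, with its own connectivity and noise, is rarely on this list.

Guta, Kahn, Kueng and Tropp \cite{GKKT} showed that a very simple estimator is competitive for several of these families. Their \emph{projected least squares} (PLS) estimator inverts Born's rule and projects the result onto state space. It is optimal for the uniform POVM, and optimal up to a logarithm for 2-designs and Pauli observables. One may ask whether this is an accident of symmetry.

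We prove that it is not. Once both steps are suitably weighted, PLS is optimal up to a universal constant for every set of measurements, in the worst case over all states. The comparison class contains all adaptive strategies and all estimators. For a general set, optimality holds at accuracies below order $(d\log d)^{-1/2}$, and this threshold is sharp up to the logarithm. For a large class of Pauli-invariant sets it holds at all accuracies below a constant. We do not address the smaller cost that is possible under a promise of low rank.

Several earlier ideas enter. The best linear reconstruction at a \emph{known} state is well understood \cite{Scott,DP,Innocenti}. Juditsky and Nemirovski proved near-optimality of affine estimators for a single linear functional \cite{JN09}. They also treated matrix norms in Gaussian models, up to logarithms \cite{JN18}. Fisher-information bounds for adaptive tomography go back to Gill and Massar \cite{GM}, and have recently been used to characterize high-precision estimation of observables \cite{CGZ}. What is new here is a constant-factor characterization of the trace-distance risk under arbitrary measurement constraints, together with a fixed measurement and a fixed estimator that attain it.

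\subsection{Background and estimator}

Let $\HH$ be the hermitian $d\times d$ matrices, $d\ge2$, with inner product $\langle A,B\rangle=\tr(AB)$. Let $\T\subset\HH$ be the traceless ones. Fix a set $\MM$ of POVMs. The set may be infinite, but each POVM has finitely many outcomes. A \emph{strategy} measures $n$ copies of $\rho$ one at a time and outputs a state $\hat\rho$. Each POVM is taken from $\MM$ and may depend on earlier outcomes and on random coins. The minimax risk is
\[
R_n=\inf_{\text{strategies}}\ \sup_\rho\ \E\|\hat\rho-\rho\|_1 .
\]

A \emph{design} draws one of finitely many members of $\MM$ at random and records the choice. It is itself a POVM $M=(M_x)$. We assume that some design is tomographically complete, since otherwise tomography is impossible. The Fisher information of $M$ at a full-rank state $\rho$ is the operator $F_{M,\rho}$ on $\T$ with quadratic form
\[
F_{M,\rho}(A)=\sum_x\frac{\tr(M_xA)^2}{\tr(M_x\rho)} .
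\]
A full-rank state $\sigma$ defines the Bures norm
\[
\|A\|_\sigma^2=\langle A,J_\sigma A\rangle,\qquad J_\sigma=\Omega_\sigma^{-1},\qquad \Omega_\sigma(X)=\tfrac12(\sigma X+X\sigma).
\]
We write $\Tr$ for the trace of operators on $\HH$, and extend $F^{-1}$ by zero outside $\T$. The central quantity of this work is
\begin{equation}
\kappa=\kappa(\MM)=\inf_{M,\sigma}\ \sup_\rho\ \Tr\!\left(J_\sigma F_{M,\rho}^{-1}\right),
\label{eq:kappa}
\end{equation}
where $M$ runs over complete designs and $\sigma,\rho$ run over full-rank states. The estimator is given in Tab.~\ref{tab:box}. Its parameters $M,\rho_*,\sigma$ depend on $\MM$, but not on $n$ or on the data.

\begin{table}[h]
\fbox{\parbox{0.9\textwidth}{
\textbf{Weighted PLS estimator $\hat\rho_n$}
\begin{itemize}
\item Measure every copy with the design $M$ and record the frequencies $f_x$.
\item Let $\hat L_n$ minimize $\sum_x (f_x-\tr M_xX)^2/\tr(M_x\rho_*)$ over $X\in\HH$ with $\tr X=1$.
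\item Let $\hat\rho_n$ be the state closest to $\hat L_n$ in the norm $\|\cdot\|_\sigma$.
\end{itemize}}}
\caption{The estimator. If $\rho_*=\sigma=\I/d$ and all $M_x$ have equal trace, it is the one in \cite{GKKT}.}
\label{tab:box}
\end{table}

\section{Results}

The letters $c$ and $C$ denote positive universal constants.

\subsection{Optimal error bounds for an arbitrary set of measurements}

\begin{theorem}[Optimality of weighted PLS]\label{thm:main}
Every set $\MM$ as above has the following properties.
\begin{itemize}
\item[(a)] For each $\kappa'>\kappa$ there are $M,\rho_*,\sigma$ such that, for all states $\rho$ and all $n$,
\[
\E\|\hat\rho_n-\rho\|_1^2\le\kappa'/n .
\]
In particular, $R_n\le\sqrt{\kappa/n}$.
\item[(b)] $\liminf_{n\to\infty} nR_n^2\ge\kappa/3$.
\item[(c)] $R_n\ge\frac1{330}\sqrt{\kappa/n}$ whenever $n\ge512\,\kappa\,d\log(2d)$.
\end{itemize}
\end{theorem}

\begin{corollary}[Adaptivity saves at most a factor three]
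As $\epsilon\to0$, non-adaptive weighted PLS reaches worst-case expected trace distance $\epsilon$ with at most $3+o(1)$ times as many copies as the best adaptive strategy.
\end{corollary}

Three features deserve comment.
\begin{itemize}
\item[(i)] \emph{No structure is assumed.} The constants do not depend on the dimension, the number of outcomes, or the conditioning of the measurements.
\item[(ii)] \emph{The threshold in (c) is needed.} For some POVMs, $R_n$ is much smaller than $\sqrt{\kappa/n}$ when $n\ll\kappa d$; see Proposition~\ref{prop:sharp}.
\item[(iii)] \emph{Drift costs nothing.} Part (a) remains true if the state of each copy depends on earlier outcomes, with $\rho$ replaced by the time average. Compare \cite{Zambrano} for 2-designs.
\end{itemize}

\begin{proof}[Proof sketch for Theorem~\ref{thm:main}]
An adaptive strategy can tailor its design to the true state. Even then, its error resembles a Gaussian matrix with covariance $F_{M,\rho}^{-1}/n$. The expected trace norm of such a matrix is within a factor $\sqrt3$ of its smallest root-mean-square Bures norm. So adaptive strategies are limited by \eqref{eq:kappa} with the supremum and infimum exchanged. The exchange changes nothing, because the objective is concave in $\rho$ and \emph{jointly} convex in $(M,\sigma)$. Weights taken at a least favourable state then work for all states at once. The appendix contains the details.
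\end{proof}

\subsection{All sample sizes for Pauli-invariant sets}

Let $d=2^k$. Call $\MM$ \emph{Pauli invariant} if $(PM_xP)\in\MM$ for all $(M_x)\in\MM$ and all Pauli strings $P$. This holds if Pauli gates may be applied before measuring. Define
\[
\mu_P(M)=\sum_x\frac{\tr(M_xP)^2}{d\,\tr M_x},\qquad s=\min_{P\ne\I}\ \sup_{M\in\MM}\mu_P(M).
\]
For a random stabilizer basis, $\mu_P$ is the probability that the basis diagonalizes $P$.

\begin{theorem}[Minimax risk under Pauli invariance]\label{thm:pauli}
If $\MM$ is Pauli invariant, then
\begin{equation}
\kappa=\inf_{\text{designs }M}\ \sum_{P\ne\I}\frac1{\mu_P(M)},
\label{eq:pauli}
\end{equation}
and Theorem~\ref{thm:main}(a) holds with $\rho_*=\sigma=\I/d$. For all $n$, we have $R_n\ge c\min\{\sqrt{\kappa/n},\,1/\sqrt{\log d}\}$. If also $s\kappa\ge d^{2.1}/2$, then for all $n$
\[
c\min\{\sqrt{\kappa/n},\,1\}\le R_n\le\min\{\sqrt{\kappa/n},\,2\}.
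\]
\end{theorem}

The last hypothesis is automatic when each Pauli observable can be measured, since then $s=1$ and $\kappa\ge d^3$. The theorem therefore settles, for instance, every class of noiseless circuits that allows an arbitrary first layer of single-qubit gates followed by direct readout. The remaining circuits in the class may have any depth and architecture.

\subsection{Local measurements}

Now let $\MM$ be any set of POVMs on one $q$-level site. Let $\MM^{(k)}$ consist of the measurements on $k$ sites that apply one member of $\MM$ to each site. Both the order of the sites and the choice of POVM may depend on outcomes already seen. Put $K_\sigma(A)=\sigma^{-1/2}A\sigma^{-1/2}$, and define on a single site
\begin{equation}
\gamma=\inf_{M,\sigma}\ \sup_\rho\ \Big[\Tr\big(K_\sigma F_{M,\rho}^{-1}\big)+\langle\rho,K_\sigma\rho\rangle\Big].
\label{eq:gamma}
\end{equation}

\begin{theorem}[Single-site formula]\label{thm:local}
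For all $k\ge1$,
\[
\frac{\gamma^{k-3}}{2(k+1)^{3(q-1)}}-1\ \le\ \kappa(\MM^{(k)})\ \le\ \gamma^k .
\]
The upper bound uses the same design independently on each site. If $\MM$ is Pauli invariant, then $\kappa(\MM^{(k)})=(1+\kappa(\MM))^k-1$.
\end{theorem}

Thus a computation on one site gives the exponential rate of high-precision tomography. This covers asymmetric readout errors and qudits, and feed-forward cannot improve the rate.

\subsection{Confidence regions}

The confidence regions of \cite{GKKT} carry a multiplicative factor $\sqrt{\log(d/\delta)}$, and that work asks for tighter ones. Fix a single complete POVM $M$, so that $\MM=\{M\}$. Let $r_{n,\delta}$ be the infimum of the radii $r$ for which some estimator obeys $\Pr[\|\hat\rho-\rho\|_1>r]\le\delta$ for all $\rho$. Set
\[
\lambda=\sup_\rho\ \max_{0\neq A\in\T}\frac{\|A\|_1^2}{F_{M,\rho}(A)}\ \le\ \kappa .
\]

\begin{theorem}[Optimal confidence radius]\label{thm:conf}
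Let $\delta\le2^{-15}$ and $L=\log(1/\delta)$. Then
\[
c\sqrt{\frac{\kappa+\lambda L}{n}}\le r_{n,\delta}\le C\sqrt{\frac{\kappa+\lambda L}{n}} .
\]
The upper bound holds for $n\ge C\kappa L^3$, and the lower bound for $n\ge C\kappa(L+d\log d)$.
\end{theorem}

The upper bound uses one round of reweighting and a median of means. We do not claim that this last step is computationally efficient.

\section{Algorithmic considerations}

For a single POVM, $\kappa$ is the infimum of $t$ over full-rank states $\sigma$, numbers $t_x$ and unit-trace hermitian matrices $Z,D_x$ that obey
\[
\sum_x\tr(M_xA)D_x=A\ \ \text{for all }A\in\HH,\qquad \|D_x-Z\|_\sigma^2\le t_x,\qquad \sum_xt_xM_x\preceq t\,\I .
\]
This follows from Lemma~\ref{lem:weights} and the proof of Theorem~\ref{thm:main}(a). Since $\Omega_\sigma$ is linear in $\sigma$, a Schur complement turns the middle constraint into a linear matrix inequality. The result is a semidefinite program of size polynomial in $d$ and the number of outcomes. For a finite set $\MM$, Eq.~\eqref{eq:kappa} is a finite-dimensional convex--concave problem.

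This optimization is done once, before any data are taken. Afterwards, $\hat L_n=\sum_xf_xD_x$ is an average of stored matrices, and the projection minimizes a convex quadratic over state space. For Pauli-invariant sets the projection takes one eigenvalue decomposition, as in \cite{GKKT}.

\section{Examples}

Tab.~\ref{tab:ex} evaluates $\kappa$ on $k$ qubits. ``Noise'' means that each qubit is depolarized before the measurement, so that its Bloch vector shrinks by a factor $\eta\in(0,1]$. All four sets satisfy $s\kappa\ge d^{2.1}/2$. Their sample complexity is therefore of order $\kappa/\epsilon^2$ for every $\epsilon\le c$, with or without adaptivity.

\begin{table}[h]
\begin{tabular}{l@{\qquad}l}
\hline
Allowed measurements & $\kappa$\\ \hline
Pauli observables & $(d^2-1)^2$\\
All POVMs & $(d+1)(d^2-1)$\\
Noise, then single-qubit POVMs with feed-forward & $(1+9/\eta^2)^k-1$\\
Noise, then any POVM & between $\frac12$ and $4$ times $\big[(3+\eta)^2/(2\eta^2)\big]^k$\\ \hline
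\end{tabular}
\caption{Values of $\kappa$.}\label{tab:ex}
\end{table}

The first two rows recover known rates \cite{FGLE,LN,CHLLS}. The third extends \cite{ADLY} to noisy readout, without the $\sqrt k$ gap. In the last row, random stabilizer bases alone would cost $(d+1)[(1+3/\eta^2)^k-1]$, which is exponentially more for every $\eta<1$. So 2-designs cease to be optimal under noise. The better design measures a random subset of the qubits in a GHZ basis, a device known from shadow estimation \cite{Ippoliti}.

\section{Conclusion and Outlook}

The program \eqref{eq:kappa} determines the best constant in a bound of the form $n\ge K/\epsilon^2$, up to a factor three, for every set of single-copy measurements. A fixed design and weighted PLS attain it.

\paragraph*{\textbf{Outlook:}} The minimax identity uses the convexity of state space, so it does not extend to states of a given rank. Finding the rank-$r$ analogue of \eqref{eq:kappa} remains open here. We also do not know the best possible value of the factor three.

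\appendix
\part*{Appendix}

\paragraph*{\textbf{Outline:}} Section~\ref{sec:upper} analyzes the estimator and proves the minimax identity. Section~\ref{sec:gauss} relates the trace norm to Bures norms. Sections~\ref{sec:three} and~\ref{sec:finite} prove the lower bounds in Theorem~\ref{thm:main}. Sections~\ref{sec:pauli}--\ref{sec:conf} prove Theorems~\ref{thm:pauli}--\ref{thm:conf} and verify Tab.~\ref{tab:ex}.

We write $\Phi(M,\sigma,\rho)=\Tr(J_\sigma F_{M,\rho}^{-1})$, and $|A)(A|$ for the map $X\mapsto\langle A,X\rangle A$. Zero POVM elements are discarded. Since $\langle Y,\Omega_\sigma Y\rangle=\tr\sigma Y^2$, the Cauchy--Schwarz inequality gives
\begin{equation}
|\tr(YA)|\le(\tr\sigma Y^2)^{1/2}\|A\|_\sigma,\qquad\text{and hence}\qquad \|A\|_2\le\|A\|_1\le\|A\|_\sigma .
\label{eq:cs}
\end{equation}
This implies $\lambda\le\kappa$. Together with $F_{M,\I/d}(A)\le d\|A\|_2^2$, it also implies $\kappa\ge1$.

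\section{The estimator and the minimax identity}\label{sec:upper}

A \emph{dual} of $M$ is a family of unit-trace hermitian matrices $D_x$ with $\sum_x\tr(M_xA)D_x=A$ for all $A\in\HH$. The \emph{score} of outcome $x$ at $\rho$ is the matrix $s_x\in\T$ with $\langle s_x,A\rangle=\tr(M_xA)/\tr(M_x\rho)$ for $A\in\T$. Under $\rho$, the score has mean zero and covariance $F_{M,\rho}$.

\begin{lemma}\label{lem:weights}
Fix a complete design $M$ and full-rank states $\sigma,\rho_*$. Put $D_x=\rho_*+F_{M,\rho_*}^{-1}s_x$, with scores taken at $\rho_*$.
\begin{itemize}
\item[(a)] $D$ is a dual, and $\hat L_n=\sum_xf_xD_x$.
\item[(b)] Under a full-rank state $\rho$, every dual has covariance at least $F_{M,\rho}^{-1}$.
\item[(c)] $\Phi(M,\sigma,\cdot)$ is concave. If $\rho_*$ maximizes it on a convex set $\mathcal S$ of full-rank states, then
\[
v(\rho):=\sum_x\tr(M_x\rho)\|D_x-\rho_*\|_\sigma^2\le\Phi(M,\sigma,\rho_*)\quad\text{for all }\rho\in\mathcal S .
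\]
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are standard \cite{Scott,DP}. For (a), the normal equations read $F_{M,\rho_*}(\hat L_n-\rho_*)=\sum_xf_xs_x$. Moreover, $\sum_x\tr(M_x\rho)s_x=F_{M,\rho_*}(\rho-\rho_*)$ for every state $\rho$. In both formulas $F_{M,\rho_*}$ acts as an operator.

For (b), let $D'$ be a dual and take scores at $\rho$. Then $\E[(D'-\rho)\langle s,A\rangle]=A$ for $A\in\T$. So $D'-\rho-F_{M,\rho}^{-1}s$ is uncorrelated with $s$, which gives the claim.

By (b), the linear function $v$ lies above $\Phi(M,\sigma,\cdot)$, with equality at $\rho_*$. As $\rho_*$ is arbitrary, $\Phi$ is concave in $\rho$. As $\Phi$ is smooth in $\rho$, the function $v$ is its tangent plane at $\rho_*$. The last claim is the first-order condition for a maximum on $\mathcal S$.
\end{proof}

For $0<t<1$, let $\mathcal S_t$ be the set of states of the form $(1-t)\rho+t\,\I/d$.

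\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $M,\sigma,t$ with $\sup_\rho\Phi(M,\sigma,\rho)\le(1-t)\kappa'$, and let $\rho_*$ maximize $\Phi$ on $\mathcal S_t$. Since $v$ is linear and non-negative on states, Lemma~\ref{lem:weights}(c) gives $v(\rho)\le\kappa'$ for every state. Now $\hat L_n-\rho$ is an average of $n$ independent centered terms. Therefore $\E\|\hat L_n-\rho\|_\sigma^2\le\kappa'/n$. Projection onto a convex set contracts this Hilbert norm, and \eqref{eq:cs} completes the proof. Under drift, the terms are martingale differences and the same computation applies.
\end{proof}

\begin{lemma}[Minimax identity]\label{lem:minimax}
$\Phi$ is jointly convex in $(M,\sigma)$, and $\kappa=\sup_\rho\kappa(\rho)$, where $\kappa(\rho)=\inf_{M,\sigma}\Phi(M,\sigma,\rho)$.
\end{lemma}

\begin{proof}
The operator $F_{M,\rho}$ is linear in the mixing weights of the design, and $\Omega_\sigma$ is linear in $\sigma$. Consider a segment between two pairs $(M,\sigma)$. Diagonalize the two operators $\Omega_\sigma$ simultaneously by a congruence, and do the same for the two Fisher operators. Along the segment we obtain
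\[
\Phi=\sum_{ij}\frac{c_{ij}}{a_ib_j},
\]
with constants $c_{ij}\ge0$ and positive affine functions $a_i,b_j$. The function $1/(ab)$ is jointly convex, so $\Phi$ is too. This is a case of the Lieb--Ando theorems \cite{Lieb,Ando}.

Fan's minimax theorem \cite{Fan} applies to a function that is convex on one convex set, and concave and continuous on a second, compact convex set. It yields
\[
\inf_{M,\sigma}\max_{\rho\in\mathcal S_t}\Phi=\max_{\rho\in\mathcal S_t}\kappa(\rho).
\]
By concavity and non-negativity of $\Phi$, the left side is at least $(1-t)\kappa$. Let $t\to0$. The reverse inequality is trivial.
\end{proof}

\section{Conversion from Bures norms to the trace norm}\label{sec:gauss}

The next lemma is a hermitian form of the noncommutative Khintchine inequality of Lust-Piquard and Pisier \cite{LPP}. The constant $\sqrt3$, and the truncation used in Section~\ref{sec:finite}, appear in the work of Haagerup and Musat \cite{HM}.

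\begin{lemma}\label{lem:kh}
Let $\xi$ be a centered Gaussian on $\T$ with invertible covariance. Then $\E\|\xi\|_\sigma^2$ attains a minimum $m$ over full-rank states. For each minimizer, $X=J_\sigma\xi$ obeys $\E X^2=m\I$ and $\E X^4\preceq3m^2\I$. Consequently, $\E\|\xi\|_1\ge\sqrt{m/3}$.
\end{lemma}

\begin{proof}
If $\sigma$ has eigenvalue $\beta$ with unit eigenvector $y$, then $\E\|\xi\|_\sigma^2\ge\E\langle y|\xi|y\rangle^2/\beta$. The numerator is bounded below uniformly in $y$. So the objective diverges at the boundary and the minimum exists. Its derivative in a direction $A\in\T$ is $-\tr(A\,\E X^2)$. Hence $\E X^2$ is a multiple of $\I$, and the multiple is $\E\tr\sigma X^2=m$.

Write $X=\sum_ig_iB_i$ with independent standard Gaussians $g_i$. Then
\[
\E X^4=\sum_{ij}\big(B_i^2B_j^2+B_iB_j^2B_i+B_iB_jB_iB_j\big).
\]
The first two sums equal $m^2\I$. The third is at most $m^2\I$, by $Y^2+Y^{\dagger2}\preceq YY^\dagger+Y^\dagger Y$ with $Y=B_iB_j$.

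Finally, $\|\xi\|_1\ge\tr(\xi\operatorname{sgn}X)=\tr\sigma|X|$. H\"older's inequality for the averaged spectral measure of $X$ in the state $\sigma$ gives $\E\tr\sigma|X|\ge m^{3/2}/\sqrt{3m^2}$.
\end{proof}

Fix a full-rank state $\rho_0$. Let $\mathcal F$ be the closure of the set of operators $F_{M,\rho_0}$, where $M$ runs over all designs. All scores obey $\|s_x\|_2\le b:=\|\rho_0^{-1}\|_\infty$, so $\mathcal F$ is compact and convex. The following optimality condition is of Kiefer--Wolfowitz type \cite{KW}.

\begin{lemma}\label{lem:opt}
$\Tr(J_\sigma F^{-1})$ attains its minimum $\kappa_0=\kappa(\rho_0)$ over full-rank $\sigma$ and invertible $F\in\mathcal F$. For any minimizer, take a basis $(A_i)$ of $\T$ that is $F$-orthonormal and $J_\sigma$-orthogonal, and put $w_i=\|A_i\|_\sigma^2$. Then
\begin{equation}
\sum_iw_i=\kappa_0,\qquad \sum_iw_iF_{M,\rho_0}(A_i)\le\kappa_0\quad\text{for all }M\in\MM .
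\label{eq:opt}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:cs}, the objective is at least $\Tr F^{-1}$, so it diverges as $F$ becomes singular. As in Lemma~\ref{lem:kh}, it also diverges as $\sigma$ becomes singular, uniformly on the bounded set $\mathcal F$. So the minimum exists. We have $F^{-1}=\sum_i|A_i)(A_i|$ and $F^{-1}J_\sigma F^{-1}=\sum_iw_i|A_i)(A_i|$. The derivative in the direction $F_{M,\rho_0}-F$ is non-negative, which is \eqref{eq:opt}.
\end{proof}

\section{The factor three}\label{sec:three}

We use the classical local quadratic expansion of the likelihood, keeping all estimates uniform over strategies.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We bound a Bayes risk, so the strategy may be taken deterministic. For $\theta\in\T$, write $|\theta|=\|\theta\|_2$. Let $P_\theta$ be the law of the outcomes under $\rho_0+\theta/\sqrt n$, and put $\hat\theta=\sqrt n(\hat\rho-\rho_0)$. Let $s_t$ be the score at $\rho_0$ of the $t$-th outcome. Define
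\[
S=\frac1{\sqrt n}\sum_ts_t,\qquad \hat F=\frac1n\sum_t|s_t)(s_t|,\qquad \Lambda_\theta=\exp\!\big(\langle S,\theta\rangle-\tfrac12\hat F(\theta)\big).
\]
Fix $R$ and let $|\theta|\le R$. Since the scores are bounded,
\[
dP_\theta/dP_0=\prod_t\big(1+\langle s_t,\theta\rangle/\sqrt n\big)=e^{o(1)}\Lambda_\theta
\]
uniformly. Let $F_t\in\mathcal F$ be the Fisher operator of the $t$-th POVM. Under $P_\theta$, and given the past, $s_t$ has mean $F_t\theta/\sqrt n$ and $|s_t)(s_t|$ has mean $F_t+O(n^{-1/2})$. Martingale differences are orthogonal. Hence $\E_\theta|S|\le b+b^2|\theta|$, and the distance from $\hat F$ to $\mathcal F$ tends to zero in probability, uniformly.

Let $\phi$ be the centered Gaussian density on $\T$ with covariance $a^2$ times the identity. Let $\ell=\min\{\|\cdot\|_1,K\}$, and let $\psi(F)$ be the mean of $\ell$ under the centered Gaussian with covariance $(F+a^{-2})^{-1}$. The function $\psi$ is continuous. By Anderson's inequality \cite{Anderson}, shifting a centered Gaussian cannot decrease the mean of $\ell$. Therefore
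\[
\int\ell(\theta-\hat\theta)\Lambda_\theta\,\phi\ \ge\ \psi(\hat F)\int\Lambda_\theta\,\phi .
\]
On the event $|S|\le u$ we have $\Lambda_\theta\le e^{u|\theta|}$. Restrict to this event and take expectations under $P_0$. This gives
\[
\int_{|\theta|\le R}\E_\theta\ell(\theta-\hat\theta)\,\phi\ \ge\
\big(\min_{\mathcal F}\psi\big)\int_{|\theta|\le R}\Big(1-\frac{b+b^2|\theta|}{u}\Big)\phi-K\int_{|\theta|>R}e^{u|\theta|}\phi-o(1).
\]
The left side is at most $\sqrt n$ times the worst-case risk. Send $n$, $R$, $u$ and $K$ to infinity, in this order. The last limit is uniform on $\mathcal F$, because all covariances are at most $a^2$. Lemma~\ref{lem:kh} now yields
\[
\liminf_n nR_n^2\ge\tfrac13\inf_{F\in\mathcal F,\,\sigma}\Tr\big(J_\sigma(F+a^{-2})^{-1}\big).
\]

Fix $F_*\in\mathcal F$ with $F_*\succeq\beta>0$, and put $h=1/(\beta a^2)$. Then $F+a^{-2}\preceq F+hF_*\in(1+h)\mathcal F$. So the infimum is at least $\kappa(\rho_0)/(1+h)$. Let $a\to\infty$, take the supremum over $\rho_0$, and apply Lemma~\ref{lem:minimax}.
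\end{proof}

\section{Lower bounds at finite sample size}\label{sec:finite}

\begin{proposition}\label{prop:finite}
Take $\rho_0,\sigma,A_i,w_i,\kappa_0$ from Lemma~\ref{lem:opt}, and let $\tau$ be a full-rank state. Define
\[
N(\theta)=\Big\|\sum_i\theta_i\,\tau^{-1/2}A_i\tau^{-1/2}\Big\|_\infty,
\]
and let $\bar N$ be its mean for standard Gaussian $\theta$. If $n\ge64\bar N^2$, then $R_n\ge\frac1{330}\sqrt{\kappa_0/n}$. Moreover, if a strategy has $\Pr[\|\hat\rho-\rho\|_1>r]\le2^{-15}$ for all $\rho$, then $r\ge\frac1{660}\sqrt{\kappa_0/n}$.
\end{proposition}

\begin{proof}
\emph{Step I: the prior.} Let $\phi$ be the standard Gaussian density, and set
\[
\chi=\min\big\{1,\,(2-N/(2\bar N))_+\big\},\qquad \varpi=\chi^2\phi/Z,
\]
where $Z$ normalizes $\varpi$. Markov's inequality gives $Z\ge1/2$, so $\varpi\le2\phi$. Jensen's inequality gives $\bar N\ge\sqrt{2/\pi}\,N(e_i)$, so $|2\partial_i\chi|\le\sqrt{\pi/2}$. The Fisher information of the prior in each coordinate is therefore
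\[
Z^{-1}\int(2\partial_i\chi-\theta_i\chi)^2\phi\le2\big(1+\sqrt{\pi/2}\big)^2\le11 .
\]
Draw $\theta$ from $\varpi$ and put
\[
\xi=n^{-1/2}\sum_i\theta_iA_i,\qquad \rho_\theta=\tfrac12(\rho_0+\tau)+\xi .
\]
On the support of $\varpi$ we have $N\le4\bar N\le\sqrt n/2$. Thus $\rho_\theta$ is a state and $\rho_\theta\succeq\rho_0/2$.

\emph{Step II: the posterior is wide in Bures norm.} Let $I_i$ be the Fisher information of the data about $\theta_i$, averaged over the prior. Let $M^t$ be the POVM used on copy $t$. By the chain rule and $\rho_\theta\succeq\rho_0/2$,
\[
I_i\le\frac2n\,\E\sum_tF_{M^t,\rho_0}(A_i).
\]
So \eqref{eq:opt} gives $\sum_iw_iI_i\le2\kappa_0$. By the van Trees inequality \cite{GL}, the expected posterior variance of $\theta_i$ is at least $1/(I_i+11)$.

Let $\xi'$ be a draw from the posterior that is independent of $\xi$ given the data, and put $\Delta=\xi-\xi'$. Jensen's inequality with weights $w_i/\kappa_0$ gives
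\[
V:=\E\|\Delta\|_\sigma^2\ge\frac2n\sum_i\frac{w_i}{I_i+11}\ge\frac{2\kappa_0}{13n}.
\]

\emph{Step III: passing to the trace norm.} Put $X=J_\sigma\xi$. Lemma~\ref{lem:kh} and $\varpi\le2\phi$ give
\[
m_4:=\E\tr\sigma X^4\le6\kappa_0^2/n^2 .
\]
Clip the eigenvalues of $X$ to $[-t,t]$, and call the remainder $Y$. Since $(|x|-t)_+\le x^2/(4t)$, we have $Y^2\preceq X^4/(16t^2)$. The pair $(\xi,\xi')$ is exchangeable, so \eqref{eq:cs} gives
\[
V=2\,\E\tr(X\Delta)\le2t\,\E\|\Delta\|_1+\frac{\sqrt{m_4V}}{2t}.
\]
The choice $t=\sqrt{m_4/V}$ yields
\[
\E\|\Delta\|_1\ge\frac{V^{3/2}}{4\sqrt{m_4}}\ge\frac{\sqrt V}{64}.
\]

Now $\xi$ and $\xi'$ have the same joint law with the data. So $\E\|\Delta\|_1$ is at most twice the worst-case risk, which proves the first claim. For the second, $\|\Delta\|_1\le2r$ outside an event of probability $2^{-14}$. Hence $\E\|\Delta\|_1\le2r+\sqrt V/128$, and $r\ge\sqrt V/256$.
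\end{proof}

We recall from \cite{Tropp} that, for hermitian $H_i$ and independent standard Gaussians $g_i$,
\begin{equation}
\Big(\E\Big\|\sum_ig_iH_i\Big\|_\infty\Big)^2\le2\log(2d)\,\Big\|\sum_iH_i^2\Big\|_\infty .
\label{eq:series}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\Sigma=\sum_iA_i^2$. By \eqref{eq:cs}, $\tr\Sigma\le\kappa_0$. Choose $\tau=\frac12(\I/d+\Sigma/\tr\Sigma)$. Then
\[
\sum_iA_i\tau^{-1}A_i\preceq2d\,\Sigma\preceq4d\kappa_0\,\tau .
\]
So \eqref{eq:series} gives $\bar N^2\le8d\kappa\log(2d)$, whatever the choice of $\rho_0$. Apply Proposition~\ref{prop:finite} and take the supremum over $\rho_0$.
\end{proof}

\begin{proposition}[The factor $d$ in the threshold is needed]\label{prop:sharp}
For every $d=2^k$ and $t\ge1$ there is a POVM such that $n=\lceil t\kappa\rceil$ gives $R_n\le C(t/d)^{1/4}\sqrt{\kappa/n}$.
\end{proposition}

\begin{proof}
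Write $\rho$ in blocks with respect to $|0\rangle$ and its complement, with off-diagonal column $y$ and lower block $B$. With probability $p$, measure a random stabilizer basis. Otherwise, erase $y$ by dephasing and then measure a random stabilizer basis. Record which case occurred. At $\I/d$, each of the $2(d-1)$ unit off-diagonal directions has Fisher information at most $p$. So $\kappa\ge d/p$ and $pn\ge td$.

As $p\to0$ we have $n\to\infty$, and the diagonal blocks are learned with vanishing error. Let $Q$ project onto the top $j$ eigenvectors of the estimate of $B$, or onto all of them if $j\ge d$. Since $yy^\dagger\preceq B$, we have $\E\|(\I-Q)y\|^2\le1/j+o(1)$.

Each undephased sample gives an unbiased estimate of each coordinate of $Qy$, with variance at most $C$ \cite{HKP}. So $R_n^2\le C\,(j/(td)+1/j)+o(1)$. Take $j=\lceil\sqrt{td}\,\rceil$ and $p$ small.
\end{proof}

\section{Pauli-invariant sets}\label{sec:pauli}

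\begin{proof}[Proof of Theorem~\ref{thm:pauli}]
The function $\kappa(\rho)$ is concave and invariant under Pauli conjugation. It is therefore largest at $\rho_0=\I/d$. By joint convexity, a minimizer in Lemma~\ref{lem:opt} may be averaged over the Pauli group. After averaging, $\sigma=\I/d$ and $F$ is diagonal in the Pauli basis. Its eigenvalues are $d\mu_P$, since averaging a design does not change the numbers $\mu_P$. This proves \eqref{eq:pauli}.

For an averaged design $M$, the state $\I/d$ maximizes $\Phi(M,\I/d,\cdot)$ over all full-rank states. So Lemma~\ref{lem:weights}(c) permits $\rho_*=\I/d$.

For the minimizer we have $A_P=P/(d\sqrt{\mu_P})$ and $w_P=1/\mu_P$. The Gaussian matrix $G=\sum_Pg_PA_P$ obeys $\E G^2=(\kappa/d^2)\I$. With $\tau=\I/d$ we have $\bar N=d\,\E\|G\|_\infty$, and \eqref{eq:series} gives $\bar N^2\le2\kappa\log(2d)$. Proposition~\ref{prop:finite} and the monotonicity of $R_n$ in $n$ prove the first lower bound.

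Condition \eqref{eq:opt} now reads $\sum_P\mu_P(M)/\mu_P^2\le\kappa$ for all $M\in\MM$. Hence $\mu_P\ge\sqrt{s/\kappa}$ for every $P\ne\I$. Bandeira, Boedihardjo and van Handel \cite{BBvH} proved that a centered hermitian Gaussian matrix obeys
\[
\E\|G\|_\infty\le2\alpha+C\sqrt{\alpha\beta}\,(\log d)^{3/4},\qquad \alpha^2=\|\E G^2\|_\infty,\quad \beta^2=\|\operatorname{Cov}G\|_\infty .
\]
In our case $\beta^2/\alpha^2=d/(\kappa\min_P\mu_P)\le d/\sqrt{s\kappa}$. If $s\kappa\ge d^{2.1}/2$, this is at most $2d^{-0.05}$. So $\bar N^2\le C\kappa$, and the second lower bound follows as before.
\end{proof}

\paragraph*{\textbf{Verification of Tab.~\ref{tab:ex}:}} For Pauli observables, $\sum_{P\ne\I}\mu_P\le1$. For any POVM, Parseval's identity and $\tr M_x^2\le(\tr M_x)^2$ give $\sum_{P\ne\I}\mu_P\le d-1$. The Cauchy--Schwarz inequality bounds \eqref{eq:pauli} from below in both cases. Uniformly random Pauli observables and uniformly random stabilizer bases attain these two bounds.

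Noise multiplies $\mu_P$ by $\eta^{2|P|}$, where $|P|$ is the weight of $P$. One noisy qubit thus has $\kappa=9/\eta^2$, and Theorem~\ref{thm:local} gives the third row.

For the last row, put $\zeta=(3+\eta)^2/(2\eta^2)$. The Cauchy--Schwarz inequality gives
\[
\kappa\ge\frac1d\Big(\sum_{P\ne\I}\eta^{-|P|}\Big)^2=\frac{[(1+3/\eta)^k-1]^2}{d}\ge\frac{9}{16}\zeta^k .
\]
For the upper bound, place each qubit in a set $S$ independently with probability $p=3(1-\eta)/(3+\eta)$. Measure $S$ in a GHZ basis rotated by random single-qubit Clifford gates. Measure the other qubits in a random stabilizer basis.

The GHZ stabilizer group has at least $2^{|S|-1}$ elements of full weight. So if $S$ lies inside the support of $P$, then $P$ is diagonalized with probability at least $\frac14(2/3)^{|S|}2^{-(k-|S|)}$. Averaging over $S$ gives
\[
\mu_P\ge\frac{\eta^{2|P|}}4\Big(\frac{3+p}6\Big)^{|P|}\Big(\frac{1-p}2\Big)^{k-|P|}
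=\frac{\eta^{|P|}}4\Big(\frac{2\eta}{3+\eta}\Big)^k .
\]
Hence $\kappa\le4\zeta^k$. Finally, $s=1$ in the first two rows. In the last two, $s=\eta^{2k}$ and $s\kappa\ge4.5^k/2\ge d^{2.1}/2$.

\section{Local measurements}\label{sec:local}

Let $\bar F_{M,\rho}$ be the Fisher form extended to all of $\HH$ by the same formula. In this form $\rho$ is a unit vector orthogonal to $\T$, so $\bar F^{-1}=F^{-1}+|\rho)(\rho|$. The objective in \eqref{eq:gamma} is therefore $\Tr(K_\sigma\bar F^{-1})$. The inequality of arithmetic and geometric means gives $J_\sigma\preceq K_\sigma$.

The arguments of Section~\ref{sec:upper} carry over to this objective. Its tangent plane at $\rho_*$ is $\rho\mapsto\sum_x\tr(M_x\rho)\langle D_x,K_\sigma D_x\rangle$. It is jointly convex in $(M,\sigma)$, because $\sigma\mapsto K_\sigma^{-1}$ is operator concave \cite{Lieb}. So the minimax identity holds for $\gamma$ as well.

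\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Step I: upper bound.} Let $\gamma'>\gamma$. As in the proof of Theorem~\ref{thm:main}(a), there are $M$, $\sigma$ and a dual $D$ with $\sum_x\langle D_x,K_\sigma D_x\rangle M_x\preceq\gamma'\I$. Take the $k$-th tensor power of this inequality. Lemma~\ref{lem:weights}(b) and $J\preceq K$ then give $\kappa(\MM^{(k)})\le\gamma'^{\,k}$.

\emph{Step II: optimality conditions tensorize.} Fix a full-rank single-site state $\rho_0$. As in Lemma~\ref{lem:opt}, the objective has a minimizer $(\bar F,\sigma)$ at $\rho_0$. Call its value $\gamma_0$. Take a basis $(A_i)$ of $\HH$ that is $\bar F$-orthonormal and $K_\sigma$-orthogonal, and put $w_i=\langle A_i,K_\sigma A_i\rangle$. Then $\sum_iw_i=\gamma_0$, and
\begin{equation}
\sum_iw_i\bar F_{M,\rho_0}(A_i)\le\gamma_0\quad(M\in\MM),\qquad\qquad \sum_iA_i\sigma^{-1/2}A_i=\gamma_0\sigma^{3/2}.
\label{eq:two}
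\end{equation}
The second identity is the Lagrange condition for minimizing $\sum_i\tr(A_iYA_iY)$ subject to $\tr Y^{-2}=1$.

Now replace $\rho_0,\sigma,A_i,w_i$ by their $k$-fold products, and $\gamma_0$ by $\Gamma=\gamma_0^k$. The second relation in \eqref{eq:two} clearly persists. The first persists for all $M\in\MM^{(k)}$. Indeed, its left side is a sum over outcome sequences of products of single-site terms. Summing out the last measured site costs a factor of at most $\gamma_0$, and we iterate. From here on all symbols refer to $k$ sites.

\emph{Step III: comparison with an arbitrary Bures norm.} Let $\mathcal P$ be the pinching onto the eigenspaces of $\sigma$, and put $B_i=\Gamma^{-1/2}K_\sigma\mathcal PA_i$. If $Q$ is the eigenprojector of $\sigma$ with eigenvalue $\beta$, then \eqref{eq:two} gives
\[
\sum_iQA_iQA_iQ\preceq\beta^{1/2}\sum_iQA_i\sigma^{-1/2}A_iQ=\Gamma\beta^2Q .
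\]
Thus $\sum_iB_i^2\preceq\I$.

Let $U$ be the diagonal matrix with entries $w_i/\Gamma$. Let $\mathcal B$ and $\mathcal A$ send $e_i$ to $B_i$ and to $\sqrt{U_{ii}}\,A_i$, respectively. Take any full-rank state $\omega$, and any complete design with extended Fisher operator $\bar F'$ at $\rho_0$. In Hilbert--Schmidt norm, $\|\Omega_\omega^{1/2}\mathcal B\|_2\le1$ and $\|\bar F'^{1/2}\mathcal A\|_2\le1$. H\"older's inequality for three factors gives
\[
\|\mathcal B^{\dagger}\mathcal A\|_{2/3}^2\le\|\Omega_\omega^{-1/2}\bar F'^{-1/2}\|_2^2=\Tr(J_\omega\bar F'^{-1}).
\]

Let $\Pi$ be the matrix of $\mathcal P$ in the $K_\sigma$-orthonormal basis $A_i/\sqrt{w_i}$. It is an orthogonal projection, and $\mathcal B^\dagger\mathcal A=\Gamma^{1/2}U^{1/2}\Pi U$. The matrix $U^{1/2}\Pi U$ has the same nonzero eigenvalues as $\Pi U^{3/2}\Pi$. Weyl's inequality between eigenvalues and singular values, followed by Jensen's inequality, gives
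\[
\tr|U^{1/2}\Pi U|^{2/3}\ge\tr(\Pi U^{3/2}\Pi)^{2/3}\ge\tr(\Pi U).
\]
Therefore
\begin{equation}
\Tr(J_\omega\bar F'^{-1})\ge\Gamma\,[\tr(\Pi U)]^3 .
\label{eq:pinch}
\end{equation}

\emph{Step IV: a return probability.} In the eigenbasis of the single-site $\sigma$, and with the single-site $A_i$, define the probability distribution
\[
\nu(a,b)=\gamma_0^{-1}\sum_i|(A_i)_{ab}|^2/\sqrt{\sigma_a\sigma_b}.
\]
It is symmetric. Its diagonal has mass at least $\gamma_0^{-1}\sum_i(\tr A_i)^2=\gamma_0^{-1}$.

Draw $k$ independent pairs $(a_j,b_j)$ from $\nu$. Then $\tr(\Pi U)$ is the probability that $\prod_j\sigma_{a_j}=\prod_j\sigma_{b_j}$. This is at least $\Pr[W_k=0]$, where $W_k=\sum_{j\le k}(e_{a_j}-e_{b_j})\in\mathbb Z^q$. By symmetry and the Cauchy--Schwarz inequality,
\[
\Pr[W_{2l}=0]=\sum_z\Pr[W_l=z]^2\ge(2l+1)^{-(q-1)} .
\]
Adding one diagonal step when $k$ is odd, we get $\tr(\Pi U)\ge\gamma_0^{-1}(k+1)^{-(q-1)}$.

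For $\omega'=(\omega+\rho_0)/2$ we have $\Tr(J_{\omega'}\bar F'^{-1})\le2\Tr(J_\omega F'^{-1})+2$. Apply \eqref{eq:pinch} to $\omega'$. The minimax identity lets us take $\gamma_0\to\gamma$, which proves the lower bound.

If $\MM$ is Pauli invariant, averaging allows $\rho_0=\sigma=\I/q$ on one site. Then $\gamma_0=\gamma=1+\kappa(\MM)$, and $\Pi$ is the identity. Taking $\omega=\I/q^k$ in \eqref{eq:pinch} shows that $\sum_{P\ne\I}1/\mu_P\ge\gamma^k-1$ for every design. Product designs approach equality, and \eqref{eq:pauli} completes the proof.
\end{proof}

\section{Confidence regions}\label{sec:conf}

The next lemma is the median-of-means argument of Lugosi and Mendelson \cite{LM}, specialized to the trace norm. Throughout, $O$ ranges over hermitian matrices with $\|O\|_\infty\le1$.

\begin{lemma}\label{lem:mom}
Suppose that we have $n\ge CL$ independent copies of a random hermitian matrix $D$ whose mean is a state $\rho$. Suppose that $\E\|D-\rho\|_\sigma^2\le v$ and $\operatorname{Var}\tr(OD)\le u$ for all $O$, with $u,v$ known. Then some estimator outputs a state within trace distance $C\sqrt{(v+uL)/n}$ of $\rho$, with probability at least $1-\delta/2$.
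\end{lemma}

\begin{proof}
Form $m=\lceil8\log(2/\delta)\rceil$ batches of equal size, with means $Z_j$. Put $r=C\sqrt{(v+um)/n}$. Let $h$ be the piecewise linear function that vanishes on $[-r/2,r/2]$ and equals one outside $[-r,r]$. Consider
\[
H=\sup_O\frac1m\sum_jh\big(\tr O(Z_j-\rho)\big).
\]
By Chebyshev's inequality, each summand has mean at most $1/8$. Symmetrization, the contraction principle and \eqref{eq:cs} bound the expected supremum of the centered average by $(4/r)\sqrt{2v/n}\le1/8$. The bounded differences inequality then gives $\Pr[H\ge1/2]\le e^{-m/8}\le\delta/2$.

If $H<1/2$, then for every $O$ the median of $\tr(OZ_j)$ is within $r$ of $\tr(O\rho)$. Output any state that matches all the medians to within $r$, or an arbitrary state if there is none. On the event $H<1/2$, its distance from $\rho$ is at most $2r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
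\emph{Upper bound.} Choose $\sigma$ and a dual as in the proof of Theorem~\ref{thm:main}(a), with $\kappa'=2\kappa$. Apply Lemma~\ref{lem:mom} to half of the data, with $u=v=2\kappa$. With probability at least $1-\delta/2$, this gives a state $\tilde\rho$ within distance $\epsilon_1=C\sqrt{\kappa L/n}$ of $\rho$.

Next let $\rho_*$ maximize $\Phi(M,\sigma,\cdot)$ over the states $\frac12\tilde\rho+\frac14\omega+\frac14\I/d$, where $\omega$ is any state. Let $D$ be the dual from Lemma~\ref{lem:weights}, and define
\[
\mathcal Q(\omega)=\sum_x\tr(M_x\omega)\,|D_x-\rho_*)(D_x-\rho_*| .
\]
This map is linear and positive. Lemma~\ref{lem:weights}(c) gives $\Tr(J_\sigma\mathcal Q(\omega))\le8\kappa$ for every state $\omega$. Also, $\mathcal Q(\tilde\rho)\preceq2\mathcal Q(\rho_*)=2F_{M,\rho_*}^{-1}$.

We have $\rho\preceq\tilde\rho+\epsilon_1\omega$ for some state $\omega$. By the definition of $\lambda$ and by \eqref{eq:cs},
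\[
\operatorname{Var}_\rho\tr(OD)\le\langle O,\mathcal Q(\rho)O\rangle\le2\lambda+8\epsilon_1\kappa .
\]
Apply Lemma~\ref{lem:mom} to the second half of the data, with this value of $u$ and with $v=8\kappa$. Since $n\ge C\kappa L^3$, the product $\epsilon_1L$ is bounded by a constant. The upper bound follows.

\emph{Lower bound.} Proposition~\ref{prop:finite}, used as in the proof of Theorem~\ref{thm:main}(c), gives $r_{n,\delta}\ge c\sqrt{\kappa/n}$. For the other term, choose $\rho_0$ and $A\in\T$ with $\|A\|_1=1$ and $F_{M,\rho_0}(A)\le2/\lambda$. Put $t=\sqrt{\lambda L/(8n)}\le1/2$. Then $\rho_1=\frac12(\rho_0+|A|)$ and $\rho_1+tA$ are states at trace distance $t$.

The relative entropy of their $n$-sample outcome laws is at most $nt^2F_{M,\rho_1}(A)\le L/2$. By the Bretagnolle--Huber inequality, every test errs on one of the two states with probability at least $\frac14e^{-L/2}>\delta$. Hence $r_{n,\delta}\ge t/2$.
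\end{proof}

\begin{thebibliography}{99}
\bibitem{KRT} R. Kueng, H. Rauhut and U. Terstiege, Appl. Comput. Harmon. Anal. \textbf{42}, 88 (2017).
\bibitem{Haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).
\bibitem{CHLLS} S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, \emph{When does adaptivity help for quantum state learning?}, FOCS (2023).
\bibitem{NZ} A. Nayak and X. Zhou, arXiv:2609.10514.
\bibitem{Zhao} H. Zhao, arXiv:2610.00210, which builds on work of G. Cho and D. Kim.
\bibitem{FGLE} S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert, New J. Phys. \textbf{14}, 095022 (2012).
\bibitem{LN} A. Lowe and A. Nayak, arXiv:2207.14438.
\bibitem{Yu} N. Yu, \emph{Sample efficient tomography via Pauli measurements}, arXiv preprint (2020).
\bibitem{ADLY} J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, arXiv:2507.22001.
\bibitem{GKKT} M. Guta, J. Kahn, R. Kueng and J. A. Tropp, \emph{Fast state tomography with optimal error bounds}, arXiv:1809.11162.
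\bibitem{Scott} A. J. Scott, J. Phys. A \textbf{39}, 13507 (2006).
\bibitem{DP} G. M. D'Ariano and P. Perinotti, Phys. Rev. Lett. \textbf{98}, 020403 (2007).
\bibitem{Innocenti} L. Innocenti \emph{et al.}, arXiv:2301.13229.
\bibitem{JN09} A. Juditsky and A. Nemirovski, Ann. Statist. \textbf{37}, 2278 (2009).
\bibitem{JN18} A. Juditsky and A. Nemirovski, \emph{Near-optimality of linear recovery from indirect observations}, Math. Stat. Learn. \textbf{1} (2018).
\bibitem{GM} R. D. Gill and S. Massar, Phys. Rev. A \textbf{61}, 042312 (2000).
\bibitem{CGZ} S. Chen, W. Gong and S. Zhou, arXiv:2602.04952.
\bibitem{Zambrano} L. Zambrano, arXiv:2602.22057.
\bibitem{Ippoliti} M. Ippoliti, arXiv:2305.10723.
\bibitem{Lieb} E. H. Lieb, Adv. Math. \textbf{11}, 267 (1973).
\bibitem{Ando} T. Ando, Linear Algebra Appl. \textbf{26}, 203 (1979).
\bibitem{Fan} K. Fan, Proc. Natl. Acad. Sci. USA \textbf{39}, 42 (1953).
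\bibitem{LPP} F. Lust-Piquard and G. Pisier, Ark. Mat. \textbf{29}, 241 (1991).
\bibitem{HM} U. Haagerup and M. Musat, J. Funct. Anal. \textbf{250}, 588 (2007).
\bibitem{KW} J. Kiefer and J. Wolfowitz, Canad. J. Math. \textbf{12}, 363 (1960).
\bibitem{Anderson} T. W. Anderson, Proc. Amer. Math. Soc. \textbf{6}, 170 (1955).
\bibitem{GL} R. D. Gill and B. Y. Levit, Bernoulli \textbf{1}, 59 (1995).
\bibitem{Tropp} J. A. Tropp, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. \textbf{234}, 419 (2023).
\bibitem{LM} G. Lugosi and S. Mendelson, Probab. Theory Relat. Fields \textbf{175}, 957 (2019).
\end{thebibliography}

\end{document}
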